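# A Distribution-Free Approximation Scheme for Learning Prediction Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosenfeld, Mansour and Yom-Tov proposed learning prediction intervals by maximizing coverage under a budget on the average length. They showed that the problem needs few samples but is NP-hard, and turned to a convex surrogate with no guarantee for the original objective.

We give a polynomial-time approximation scheme for the original objective. It stays within the budget and comes within $\varepsilon$ of the coverage of every *anchored* linear predictor. For any fixed $\beta>0$, this class includes every linear predictor that covers each example with conditional probability at least $\beta$ and whose lengths are at most a fixed multiple of the budget plus the local spread of the label. No model is assumed for the covariates or the labels. The running time is polylogarithmic in the ratio between the label range and the budget.

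In the statistical query model, we also show that anchoring cannot be waived on even a small constant fraction of the examples.

## 1 Introduction

A useful prediction interval is both short and likely to contain the label. Rosenfeld, Mansour and Yom-Tov [1] turned this tradeoff into a learning problem. Given samples $(x,y)\in\mathbb R^d\times\mathbb R$ and a budget $B$, find an interval predictor $f$ that solves

$$
\text{maximize}\quad \mathrm{cov}(f)=\mathbb P[y\in f(x)]\qquad\text{subject to}\quad \mathrm{size}(f)=\mathbb E|f(x)|\le B. \tag{1}
$$

Since both quantities are averages, a predictor may sacrifice coverage on some examples to gain more on others.

For linear endpoints, [1] bounds the VC dimension, proves NP-hardness, and proposes to minimize the distance from $y$ to $f(x)$ instead. This surrogate can fail even without features. Let $y=0$ with probability $0.4$, and otherwise let $y$ be uniform on $[L,2L]$, where $L\gg B$. The surrogate balances the two tails, so its coverage is $0.6B/L$. The single point $0$ has coverage $0.4$. This leaves open what an efficient algorithm can guarantee for (1).

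We show that a large class of linear predictors can be matched efficiently under every distribution. The main case is as follows. Let $\sigma(x)$ be the length of the shortest interval that has conditional probability at least $\beta/2$ given $x$.

> Fix $\beta,\varepsilon>0$ and $\rho\ge1$. In polynomial time one can learn a predictor $\hat f$ with $\mathrm{size}(\hat f)\le B$ and $\mathrm{cov}(\hat f)\ge\mathrm{cov}(f)-\varepsilon$, for every linear $f$ of size at most $B$ that satisfies $\mathbb P[y\in f(x)\mid x]\ge\beta$ and $|f(x)|\le\rho(B+\sigma(x))$ at almost every $x$.

Three features of this result matter. First, it is agnostic. The labels may be multimodal, skewed and arbitrarily heteroscedastic, and no conditional mean or quantile has to be linear. Second, the budget is not inflated, and $\hat f$ matches the actual coverage of $f$, which may be far above $\beta$. Third, the budget may be exponentially small compared with the range of the labels. The learned predictor is randomized and nonlinear.

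The algorithm forecasts the law of $y$ given $x$ and then picks the best interval under the forecast. For this to work, the forecast must predict the coverage of every competitor. We express that coverage through polynomials which are accurate near a few quantiles of the forecast. Elsewhere these polynomials are enormous. The central step is a statistical test showing that, for an anchored competitor, the resulting error is small in expectation. An ellipsoid method then makes the test usable at all scales.

Sec. 2 reviews related work, Sec. 3 defines anchoring, and Sec. 4 presents the method. Sec. 5 proves the guarantee and the lower bounds, and Sec. 6 discusses what remains open. Two lemmas are proved in the supplementary material.

## 2 Related Work

Several papers after [1] optimize length subject to coverage [2, 3, 4, 5]. Their guarantees concern the solution of an optimization problem that is in general nonconvex. Others work with conditional density estimates under regularity assumptions [6].

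The closest computational results are by Gao, Shan, Srinivas and Vijayaraghavan. They learn nearly shortest unions of intervals on the line, and handle covariates when an accurate estimate of the conditional distribution is supplied [7]. They also compete with Euclidean balls under arbitrary distributions, without covariates [8]. We know of no published polynomial-time algorithm with a guarantee like ours for (1).

A lower bound on conditional coverage resembles the Massart noise condition, which permits distribution-free learning of halfspaces [9]. For regression, [10] recovers a linear function that equals the label with probability above $1/2$, and [11] allows noisy inliers that form a majority and follow a linear model. The list-decoding algorithms of [12, 13] allow a minority of inliers but require anti-concentrated covariates. We allow any $\beta>0$, any covariates, and any behavior of the label inside or outside the interval.

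We use several established ideas. Agnostic learning by polynomial approximation is from [14, 15]. Applied directly to (1), it needs a degree proportional to the label range divided by $B$. Learning a forecast and then optimizing against it is the approach of omniprediction [16, 17]. Lemma 2 is a version of Blackwell approachability and defensive forecasting [18, 19, 20, 21], and is not new. Measuring the progress of a rescaling by volume follows the ellipsoid method and [22]. The new ingredients are the polynomials of Lemma 1, whose degree is independent of the label range, the test in Lemma 3, and their combination with rescaling.

## 3 Sacrificing vs. Abandoning

We assume that $\|x\|\le\Lambda$, $|y|\le\Lambda$ and $1/\Lambda\le B\le\Lambda$, where $\Lambda\ge2$. A *linear function* is $c(x)=\langle w,x\rangle$ with $\|w\|\le\Lambda$. A bias term can be included through a constant feature. A *linear predictor* is $f=[\ell,u]$, where $\ell$ and $u$ are linear and $\ell\le u$ almost surely.

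Our bounds depend on $\Lambda$ only through $\log\Lambda$, which plays the role of the bit length. Running time counts real arithmetic operations, square roots and comparisons.

Fix $0<\tau\le\beta\le1$ and $\rho\ge1$. The *spread* of the label at $x$ is

$$
\sigma(x)=\inf\{|I| : I\text{ is an interval with }\mathbb P[y\in I\mid x]\ge\beta-\tau\}.
$$

The introduction used $\tau=\beta/2$.

**Definition.** A linear function $c$ is *anchored* if there is a function $R\ge0$ with $\mathbb E R(x)\le\rho B$ such that, for almost every $x$,

$$
\mathbb P\big[\,|y-c(x)|\le R(x)\;\big|\;x\,\big]\ge\beta
\qquad\text{and}\qquad R(x)\le\rho\,(B+\sigma(x)). \tag{2}
$$

A linear predictor is anchored if both of its endpoints are. The learner knows neither $R$ nor $\sigma$.

An anchored predictor may still sacrifice examples, even by giving them intervals of length zero. It may not *abandon* an example by placing an endpoint far from nearly all of that example's label distribution.

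The predictors described in the introduction are anchored: take $R(x)=|f(x)|$ for both endpoints.

## 4 Method

### 4.1 Forecasts and Probes

Assume that $1/\varepsilon$ is an integer, and put $\gamma=\varepsilon B$. Let $\bar y$ be $y$ rounded down to a multiple of $\gamma$. It lies in a grid $\mathcal Y$ of $O(\Lambda^2/\varepsilon)$ points.

A *forecast* is a distribution $p$ on $\mathcal Y$. Since the grid may be exponentially large, we store $p$ as a list of *runs*, which are blocks of consecutive points of equal probability. A *forecaster* is a randomized map from $x$ to $p$. Its randomness is independent of $(x,y)$ and is included in all expectations below.

Let $r=\lceil 8/(\beta\tau)\rceil$. We attach three objects to a forecast $p$:

- $J(p)$ is a shortest closed interval of $p$-mass at least $\beta-\tau/2$.
- $s(p)=\max\{B,|J(p)|\}$ is the *scale* of $p$.
- $Z(p)$ is the set of quantiles $\min\{z\in\mathcal Y:p((-\infty,z])\ge i/r\}$ for $i=1,\dots,r$.

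The components $O_0,O_1,\dots$ of $\mathbb R\setminus Z(p)$ are called *gaps*. Each has $p$-mass at most $1/r$. All these objects can be found by binary search, in time polynomial in $\log|\mathcal Y|$ and the number of runs. For $J(p)$, use that the mass of a sliding window is piecewise linear in its position.

A *probe* $H$ is an efficiently computable map that sends a forecast $p$ and a real number $g$ to a union $H(p,g)$ of at most two intervals. Its *discrepancy* is

$$
\Delta_H(x,p,g)=\mathbb P[\bar y\in H(p,g)\mid x]-p(H(p,g))\in[-1,1].
$$

Our aim is a forecaster with small expected discrepancy when $g$ is near $c(x)$, for all anchored $c$ at once.

### 4.2 Polynomial Tests

The following lemma is proved in Supplement A. It provides polynomials $a_m(t)$ that behave like the probabilities of rounding $t$ to nearby points $g_m$. It also provides a sum of squares $\|\zeta(t)\|^2$ that bounds their error on the whole line.

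**Lemma 1.** *Let $Z\subset\mathbb R$ satisfy $1\le|Z|\le r$, and let $\omega>0$ and $\theta\in(0,1/2]$. There are points $g_1,\dots,g_M$, a vector of polynomials $a=(a_1,\dots,a_M)$, and a vector of polynomials $\zeta_j$ for each gap $O_j$ of $Z$, with the following properties. Write $\zeta$ for the concatenation of the $\zeta_j$. For every real $t$:*

*(a) If $t\in O_j$, then $\|\zeta_j(t)\|^2\ge\frac12\|\zeta(t)\|^2$.*

*(b) If $\mathrm{dist}(t,Z)\le\omega$, then $\|\zeta(t)\|^2\le\theta$.*

*(c) $\|a(t)\|^2\le1+\|\zeta(t)\|^2$.*

*(d) Every function $\Delta:\mathbb R\to[-1,1]$ satisfies*

$$
\inf_{|g-t|\le\theta\omega}\Delta(g)\le\sum_m a_m(t)\Delta(g_m)+2\theta+\|\zeta(t)\|^2 .
$$

*The number of polynomials and their degrees are at most $k=2^{O(r)}\theta^{-O(1)}$. They can be computed in time $\mathrm{poly}(k)$. As polynomials in $t/\omega$, their coefficients have magnitude at most $(2+\max_{z\in Z}|z|/\omega)^{\mathrm{poly}(k)}$.*

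The bound $k$ does not depend on the distances between the points of $Z$.

Given a target accuracy $\eta\in(0,1)$, we apply the lemma to each forecast $p$ with

$$
Z=Z(p),\qquad \omega=4\rho\,s(p),\qquad \theta=\frac{\tau\eta}{40\rho}.
$$

The statistic that will control $\|\zeta\|^2$ is

$$
\Gamma(y,t)=\frac2\beta\sum_j\mathbf 1\{y\in O_j\}\,\|\zeta_j(t)\|^2-\mathbf 1\{y\in J(p)\}\,\|\zeta(t)\|^2. \tag{3}
$$

### 4.3 Learning the Forecaster

Any bounded statistic that has mean zero under the forecast can be made to have nearly mean zero under the data. Supplement B proves the version we need.

**Lemma 2.** *Let $\pi(x,p,y)\in\mathbb R^D$ satisfy $\|\pi\|\le\Pi$ and $\sum_y p(y)\pi(x,p,y)=0$. Suppose that $y\mapsto\pi(x,p,y)$ is constant on each of at most $P$ blocks of consecutive grid points, and that this description is efficiently computable. Then, with probability $1-\delta$, one can learn a forecaster with $\|\mathbb E\,\pi(x,p,\bar y)\|\le\kappa$. The time and sample size are polynomial in $D$, $P$, $\Pi/\kappa$, $\log|\mathcal Y|$, $\log(1/\delta)$ and the cost of computing $\pi$.*

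Our polynomials can be exponentially large, so they must first be rescaled. Let $\phi(w)\in\mathbb R^N$ list the monomials in $w$ of degree at most $k$, where $N\le(d+1)^k$. We maintain a positive definite matrix $A=L^\top L$ such that

$$
v=L\phi(w)\ \text{ satisfies }\ \|v\|\le1\ \text{ whenever }c=\langle w,\cdot\rangle\text{ is anchored.} \tag{4}
$$

Given $(x,p)$, we expand the polynomials in the monomials of $w$ and multiply their coefficient matrices by $L^{-1}$. This gives matrices $V$ and $U_j$, independent of $w$, with

$$
a(c(x))=Vv,\qquad \zeta_j(c(x))=U_jv .
$$

Let $G=V^\top V+\sum_jU_j^\top U_j$ and $\kappa=\tau\eta/(1000N)$. Let $\mathcal S$ be the event $\mathrm{tr}\,G\le1/\kappa$, on which the polynomials have moderate size throughout the ellipsoid.

For a set $E$, write $[E]_y=\mathbf 1\{y\in E\}-p(E)$. Define

$$
Q(y)=\sum_j\Big(\tfrac2\beta[O_j]_y-[J(p)]_y\Big)U_j^\top U_j,
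\qquad
q_H(y)=V^\top\big([H(p,g_m)]_y\big)_{m\le M}.
$$

For a given list of probes $H$, the statistic passed to Lemma 2 is

$$
\pi(x,p,y)=\Big(\mathbf 1_{\mathcal S}\,Q(y),\ \ \mathbf 1_{\mathcal S^c}\,\frac{Q(y)}{\mathrm{tr}\,G},\ \ \big(\mathbf 1_{\mathcal S}\,q_H(y)\big)_H\Big). \tag{5}
$$

It has mean zero under $p$ and is constant on polynomially many blocks. Its norm is polynomially bounded, because $\|Q(y)\|_F\le(3/\beta)\,\mathrm{tr}\,G$ and $\|q_H(y)\|^2\le M\,\mathrm{tr}\,G$.

**Algorithm 1.**

1. Set $A=I/(N\Lambda^{2k})$.
2. Factor $A=L^\top L$. Use Lemma 2 to learn a forecaster with $\|\mathbb E\pi\|\le\kappa$.
3. For this forecaster let $W=\mathbb E[\mathbf 1_{\mathcal S^c}\,G/\mathrm{tr}\,G]$. Compute a symmetric estimate of $W$ with operator-norm error at most $\kappa$, and add $\kappa I$. The result satisfies $W\preceq\widehat W\preceq W+2\kappa I$.
4. If $\mathrm{tr}\,\widehat W\le\eta/8$, return the forecaster. Otherwise make the following update and go to step 2:

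$$
A\leftarrow\frac{L^\top\big(I+\frac{48}{\eta}\widehat W\big)L}{1+1/N}.
$$

### 4.4 From Forecasts to Intervals

Let $\lambda_i=i\varepsilon/B$ for $i=1,\dots,1/\varepsilon$. Let $I_i(p)$ maximize $p(I)-\lambda_i|I|$ over intervals $I=[z,z')$ with endpoints in $\gamma\mathbb Z$, including the empty interval. Some maximizer consists of consecutive whole runs, so it is easy to find. Comparison with the empty interval gives $|I_i(p)|\le B/\varepsilon$. Also, $y\in I_i(p)$ exactly when $\bar y\in I_i(p)$.

Set

$$
s_*=\frac{36\rho B}{\tau\varepsilon},\qquad \eta=\frac{\gamma}{s_*}=\frac{\tau\varepsilon^2}{36\rho},
$$

and run Algorithm 1 with these probes:

- $H_0(p,g)=[g-s(p)/3,\ g+s(p)/3]$ if $s(p)>s_*$, and $H_0(p,g)=\emptyset$ otherwise;
- $H_+(p,g)=(-\infty,g+\gamma]$ and $H_-(p,g)=[g-2\gamma,\infty)$;
- $H_i(p,g)=\mathbb R\setminus I_i(p)$ for $i=1,\dots,1/\varepsilon$.

Let $f_i$ be the predictor that draws $p$ from the forecaster and outputs $I_i(p)$. From fresh samples, compute $\hat C_i$ within $\varepsilon$ of $\mathrm{cov}(f_i)$ and $\hat B_i\ge0$ within $\varepsilon B$ of $\mathrm{size}(f_i)$. By linear programming, find a probability vector $\mu$ maximizing

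$$
\sum_i\mu_i\hat C_i-\frac1B\Big(\sum_i\mu_i\hat B_i-B\Big)_+ . \tag{6}
$$

Put $\hat B=\sum_i\mu_i\hat B_i+\varepsilon B$. The final predictor $\hat f$ draws $i\sim\mu$ and outputs $f_i(x)$ with probability $\min\{1,B/\hat B\}$. Otherwise it outputs an interval of length zero.

## 5 Theoretical Analysis

We first show that the test (3) controls the error of the polynomials. We then analyze the forecaster and the final predictor, and finish with lower bounds.

The algorithm uses the data only to estimate polynomially many bounded expectations to inverse-polynomial accuracy. By Hoeffding's inequality and a union bound, fresh samples make all estimates accurate with probability $1-\delta$. We work on this event.

### 5.1 Controlling the Error

**Lemma 3.** *Let $c$ be anchored. For almost every $x$ and every forecast $p$, the point $t=c(x)$ satisfies*

$$
\mathbb E[\Gamma(\bar y,t)\mid x]-\mathbb E_{y'\sim p}\,\Gamma(y',t)\ \ge\ \frac\tau4\|\zeta(t)\|^2-\theta .
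$$

*Proof.* Write $\Phi=\|\zeta(t)\|^2$ and $s=s(p)$. Each gap has $p$-mass at most $1/r$, and $J(p)$ has $p$-mass at least $\beta-\tau/2$. Hence

$$
\mathbb E_{y'\sim p}\,\Gamma(y',t)\le\Big(\frac2{\beta r}-\beta+\frac\tau2\Big)\Phi\le-\Big(\beta-\frac{3\tau}4\Big)\Phi .
$$

It therefore suffices to prove $\mathbb E[\Gamma(\bar y,t)\mid x]\ge-(\beta-\tau)\Phi-\theta$. There are three cases.

*Case 1: $\mathrm{dist}(t,Z)\le\omega$.* By Lemma 1(b), $\Gamma\ge-\Phi\ge-\theta$.

*Case 2: $\mathrm{dist}(t,Z)>\omega\ge R(x)+\gamma$.* By (2), with conditional probability at least $\beta$ we have $|\bar y-t|\le\omega$. In that event $\bar y$ lies in the same gap as $t$. By Lemma 1(a), the first term of (3) has expectation at least $\frac2\beta\cdot\beta\cdot\frac\Phi2=\Phi$. So the expectation of $\Gamma$ is nonnegative.

*Case 3: $R(x)+\gamma>\omega=4\rho s$.* Since $\gamma\le B\le s$, the bound on $R$ in (2) gives $\rho(B+\sigma(x))>3\rho s$. Thus $\sigma(x)>2s\ge|J(p)|+\gamma$. The event $\bar y\in J(p)$ confines $y$ to an interval shorter than $\sigma(x)$, so its conditional probability is below $\beta-\tau$. The first term of (3) is nonnegative, so the expectation of $\Gamma$ is at least $-(\beta-\tau)\Phi$. $\square$

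### 5.2 The Forecaster

**Theorem 4.** *Algorithm 1 stops after $\mathrm{poly}(N,k,\log\Lambda)$ rounds. For every anchored $c$ and every probe $H$ in its list, the returned forecaster satisfies*

$$
\mathbb E\Big[\inf_{|g-c(x)|\le\eta s(p)}\Delta_H(x,p,g)\Big]\le\eta. \tag{7}
$$

*Proof.* The invariant (4) holds initially, because every monomial of $w$ has magnitude at most $\Lambda^k$. Suppose it holds at the start of a round. Fix an anchored $c$ with vector $v$, and write $\zeta=\zeta(c(x))$.

By construction,

$$
v^\top Q(y)v=\Gamma(y,c(x))-\mathbb E_{y'\sim p}\,\Gamma(y',c(x)).
$$

Both $\mathcal S$ and $G$ are determined by $(x,p)$, and the law of $y$ given $(x,p)$ equals its law given $x$. So we may apply Lemma 3 inside the expectations of the first two components of (5). Using $\|\mathbb E\pi\|\le\kappa$ and $\|v\|\le1$, we obtain

$$
\mathbb E\big[\mathbf 1_{\mathcal S}\|\zeta\|^2\big]\le\frac4\tau(\theta+\kappa),
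\qquad
\mathbb E\Big[\mathbf 1_{\mathcal S^c}\frac{\|\zeta\|^2}{\mathrm{tr}\,G}\Big]\le\frac4\tau(\theta\kappa+\kappa)\le\frac{8\kappa}\tau. \tag{8}
$$

*The invariant is preserved.* By Lemma 1(c), $v^\top Gv\le1+2\|\zeta\|^2$. The second bound in (8) gives

$$
v^\top\widehat Wv\le v^\top Wv+2\kappa\le\kappa+\frac{16\kappa}\tau+2\kappa\le\frac{19\kappa}\tau .
$$

Hence $v^\top(I+\frac{48}\eta\widehat W)v\le1+\frac{912}{1000N}\le1+\frac1N$, which is (4) for the updated matrix.

*The algorithm stops.* An update multiplies $\det A$ by

$$
\frac{\det(I+\frac{48}\eta\widehat W)}{(1+1/N)^N}\ \ge\ \frac{1+\frac{48}\eta\mathrm{tr}\,\widehat W}{e}\ \ge\ \frac7e>2 .
$$

On the other hand, $L^\top GL$ is the Gram matrix of the unscaled coefficients of our polynomials in $w$. Since $\omega\ge1/\Lambda$, the coefficient bound of Lemma 1 shows that its norm is at most some $K$ with $\log K=\mathrm{poly}(k,\log(d\Lambda))$. On $\mathcal S^c$ we have $\mathrm{tr}\,G>1$, so $\|L^\top WL\|\le K$.

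Because $\frac{48}\eta\cdot2\kappa\le\frac1N$, the updated matrix is at most $A+\frac{48K}\eta I$ in the semidefinite order. After $n$ updates, comparing the two bounds on the determinant gives

$$
2^n\le\Big(N\Lambda^{2k}\big(1+48nK/\eta\big)\Big)^N .
$$

This forces $n\le\mathrm{poly}(N,k,\log\Lambda)$.

*The output is accurate.* In the last round, $\mathbb P[\mathcal S^c]=\mathrm{tr}\,W\le\eta/8$. Taking the inner product of the last component of (5) with $v$ gives

$$
\mathbb E\Big[\mathbf 1_{\mathcal S}\sum_m a_m(c(x))\,\Delta_H(x,p,g_m)\Big]\le\kappa .
$$

Apply Lemma 1(d) on $\mathcal S$, noting that $\theta\omega\le\eta s(p)$. On $\mathcal S^c$, use $\Delta_H\le1$. By the first bound in (8), the left side of (7) is at most

$$
\frac\eta8+\kappa+2\theta+\frac4\tau(\theta+\kappa)\le\eta. \qquad\square
$$

### 5.3 The Approximation Scheme

**Theorem 5.** *Let $0<\tau\le\beta\le1$, $\rho\ge1$ and $\varepsilon,\delta\in(0,1)$. There is an algorithm that, for every distribution with $\|x\|,|y|\le\Lambda$ and every budget $B\in[1/\Lambda,\Lambda]$, returns with probability at least $1-\delta$ a randomized interval predictor $\hat f$ such that*

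$$
\mathrm{size}(\hat f)\le B\qquad\text{and}\qquad\mathrm{cov}(\hat f)\ge\mathrm{cov}(f)-\varepsilon
$$

*for every anchored linear predictor $f$ of size at most $B$. Its sample size, training time and prediction time are at most*

$$
(d+1)^{\,2^{O(1/(\beta\tau))}(\rho/\varepsilon)^{O(1)}}\cdot\mathrm{poly}\big(\log\Lambda,\log(1/\delta)\big).
$$

*Proof.* We prove the bound with $18\varepsilon$ in place of $\varepsilon$, which suffices after rescaling. The resource bounds follow from Lemmas 1 and 2, Theorem 4, and the choices of $r$, $\eta$ and $\theta$. The mixture $\mu$ has size at most $\hat B$, so $\mathrm{size}(\hat f)\le B$.

Let $f=[\ell,u]$ be anchored, with size at most $B$. Write $D_H^c$ for the infimum inside the expectation in (7).

*Step 1: forecasts of large scale are rare.* Let $R$ be the radius function of $u$. Since $\mathbb E[R+\gamma]\le2\rho B$, Markov's inequality gives

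$$
\mathbb P[R+\gamma>s_*/6]\le\tau\varepsilon/3 .
$$

Suppose that $s(p)>s_*$, $R(x)+\gamma\le s_*/6$ and $|g-u(x)|\le\eta s(p)$. As $\eta\le1/6$, condition (2) shows that $H_0(p,g)$ contains $\bar y$ with conditional probability at least $\beta$. But $H_0(p,g)$ is shorter than $s(p)=|J(p)|$, so its $p$-mass is below $\beta-\tau/2$. Hence $D_{H_0}^u\ge\tau/2$ in this situation.

We also have $D_{H_0}^u=0$ when $s(p)\le s_*$, and $D_{H_0}^u\ge-1$ always. Together,

$$
D_{H_0}^u\ge\frac\tau2\mathbf 1\{s(p)>s_*\}-\frac32\mathbf 1\{R+\gamma>s_*/6\}.
$$

Taking expectations and using (7) gives $\mathbb P[s(p)>s_*]\le\varepsilon+2\eta/\tau\le2\varepsilon$.

*Step 2: the forecast predicts the coverage of $f$.* Suppose that $s(p)\le s_*$, so that $\eta s(p)\le\gamma$. Since $y-\gamma<\bar y\le y$,

$$
D_{H_+}^u\ge\mathbb P[y\le u\mid x]-p\big((-\infty,u+2\gamma]\big),
\qquad
D_{H_-}^\ell\ge\mathbb P[y\ge\ell\mid x]-p\big([\ell-3\gamma,\infty)\big).
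$$

Put $f^+(x)=[\ell(x)-3\gamma,\ u(x)+2\gamma]$. Adding the two inequalities and using $\ell\le u$ gives

$$
\mathbb P[y\in f(x)\mid x]-p(f^+(x))\le D_{H_+}^u+D_{H_-}^\ell .
$$

When $s(p)>s_*$, the same inequality holds after adding $3$ to its right side. By (7) and Step 1,

$$
\mathbb E\,p(f^+(x))\ge\mathrm{cov}(f)-2\eta-6\varepsilon. \tag{9}
$$

*Step 3: each $f_i$ matches $f$ at price $\lambda_i$.* The grid points of $f^+(x)$ lie in an interval $[z,z')$ with endpoints in $\gamma\mathbb Z$ and length at most $|f(x)|+6\gamma$. By the choice of $I_i(p)$,

$$
p(I_i(p))-\lambda_i|I_i(p)|\ge p(f^+(x))-\lambda_i\big(|f(x)|+6\gamma\big).
$$

The probe $H_i$ does not depend on $g$, so (7) says that $\mathrm{cov}(f_i)\ge\mathbb E\,p(I_i(p))-\eta$. Combine these two facts with (9). Since $\lambda_i\gamma\le\varepsilon$ and $3\eta\le\varepsilon$,

$$
\mathrm{cov}(f_i)-\lambda_i\big(\mathrm{size}(f_i)-B\big)\ge\mathrm{cov}(f)-13\varepsilon. \tag{10}
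$$

*Step 4: a mixture meets the budget.* For any $\lambda\in[0,1/B]$, choose $\lambda_i\in[\lambda,\lambda+\varepsilon/B]$. Replacing $\lambda_i$ by $\lambda$ lowers the left side of (10) by at most $\varepsilon$. By the minimax theorem, some mixture $f'$ of the $f_i$ therefore satisfies

$$
\mathrm{cov}(f')-\frac{(\mathrm{size}(f')-B)_+}{B}
=\min_{0\le\lambda\le1/B}\Big[\mathrm{cov}(f')-\lambda(\mathrm{size}(f')-B)\Big]
\ge\mathrm{cov}(f)-14\varepsilon .
$$

The estimation errors change this objective by at most $2\varepsilon$. So the optimum of (6) is at least $\mathrm{cov}(f)-16\varepsilon$.

Finally, $\hat f$ discards its interval with probability $(1-B/\hat B)_+\le(\hat B-B)_+/B$. Hence

$$
\mathrm{cov}(\hat f)\ge\sum_i\mu_i\hat C_i-\varepsilon-\frac{(\hat B-B)_+}{B}\ge\mathrm{cov}(f)-18\varepsilon. \qquad\square
$$

A main argument of [1] is that relaxing conditional coverage to average coverage can only help. Theorem 5 gives a computational form of this argument.

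**Corollary 5.1.** *Fix $\alpha,\varepsilon\in(0,1)$, $\rho\ge1$ and $0<\tau\le\beta=1-\alpha$. Suppose some linear predictor $f$ of size at most $B$ has conditional coverage at least $1-\alpha$ and length $|f(x)|\le\rho(B+\sigma(x))$ at almost every $x$. Then a predictor of size at most $B$ and coverage at least $1-\alpha-\varepsilon$ can be learned in polynomial time.*

*Proof.* Both endpoints of $f$ are anchored, with $R(x)=|f(x)|$. Apply Theorem 5. $\square$

The length condition allows unbounded variation in scale. Suppose, for example, that $y$ given $x$ has any log-concave density, with any standard deviation $\mathrm{sd}(x)$. Such a density is at most $1/\mathrm{sd}(x)$ [23], so $\sigma(x)\ge\beta\,\mathrm{sd}(x)/2$ when $\tau=\beta/2$. By Chebyshev's inequality, the shortest interval of conditional coverage $1-\alpha$ has length at most $2\,\mathrm{sd}(x)/\sqrt\alpha$. Any predictor that is at most $C$ times as long therefore meets the condition with $\rho=4C/(\beta\sqrt\alpha)$.

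### 5.4 Hardness

A *statistical query* algorithm [24] sees the distribution only through expectations of functions with values in $[-1,1]$, each returned within a tolerance $\kappa\le1$. Our algorithm is of this kind. The following lower bounds apply to arbitrary randomized predictors. They adapt the orthogonality argument of [25] and the interpolation of parities used in [26].

**Theorem 6.** *Let $B=1$. Consider algorithms that make $T\ge1$ queries of tolerance $\kappa$ and must, with probability at least $2/3$, output a predictor of size at most $B$ with the stated coverage.*

*(a) Fix $\alpha\in(0,1/2)$. For infinitely many $d$ there is a family of distributions with $\log\Lambda=O(\log d)$ such that the following holds. Each has a linear predictor of size zero whose conditional coverage is $1$ on at least a $1-\alpha$ fraction of the examples. Yet achieving coverage $\alpha$ requires*

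$$
T/\kappa^2\ge d^{\,\Omega(\log d/(\log\log d)^2)}.
$$

*(b) Fix an integer $m\ge1$. There is a family of distributions, each with a linear predictor of size zero and conditional coverage $1/m$ at every example, on which achieving coverage $1/(2m)$ requires $T/\kappa^2=\Omega(d^m)$.*

By (a), condition (2) cannot be waived on any constant fraction of the examples. By (b), the exponent in Theorem 5 cannot be made an absolute constant.

*Proof.* Let $q$ be a prime and let $z$ be uniform on $\{0,\dots,q-1\}^n$. For $S\subseteq[n]$, write $z_S=\sum_{i\in S}z_i$. Under the distribution $D_S$, the label is

$$
y=(z_S\bmod q)+qj,
$$

where $j$ is independent and uniform on $\{0,\dots,m-1\}$. Under $D_0$, the label is uniform on $\{0,\dots,qm-1\}$ and independent of $z$.

The likelihood ratio of $D_S$ to $D_0$ is $L_S=q\,\mathbf 1\{y\equiv z_S\bmod q\}$. For $S\ne S'$, the residues of $y-z_S$ and $y-z_{S'}$ are independent under $D_0$. So the functions $L_S-1$ are orthogonal in $L^2(D_0)$, and each has squared norm $q-1$.

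Let $\kappa'=\min\{\kappa,1/(qm)\}$. By Bessel's inequality, the expectation of a query under $D_S$ differs from its expectation under $D_0$ by more than $\kappa'$ for at most $q/\kappa'^2$ sets $S$.

Fix the algorithm's coins and answer every query according to $D_0$. The size of the output is the same under all these distributions. If that size is at most $1$, the output interval contains at most two integers on average, so its coverage under $D_0$ is at most $2/(qm)$. Treat coverage as one more query. For all but $(T+1)q/\kappa'^2$ sets $S$, the answers are valid for $D_S$ and the coverage under $D_S$ is at most $3/(qm)$.

Averaging over the coins, exceeding coverage $3/(qm)$ on every set in a family $\mathcal F$ requires $T/\kappa^2=\Omega(|\mathcal F|)$. The implied constant depends only on $q$ and $m$.

For (a), take $m=1$ and $q>3/\alpha$, and let $\mathcal F$ contain all subsets of $[n]$. By Hoeffding's inequality, with probability at least $1-\alpha$ the sum $z_S$ lies in a fixed set of $t+1$ consecutive integers, where $t=\Theta(\sqrt n)$. Interpolate $z_S\bmod q$ on this set by a polynomial of degree at most $t$ in $z_S$. Let $x$ list the monomials in $z$ of degree at most $t$, so that this polynomial is linear in $x$. Then $\log d=\Theta(\sqrt n\log n)$, and all coefficients and features have magnitude $n^{O(t)}$. The bound follows from $|\mathcal F|=2^n$.

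For (b), take $q=7$ and $x=z$, and let $\mathcal F$ contain the subsets of size $m$. Since $0\le z_S<qm$, the linear function $z_S$ equals $y$ with conditional probability exactly $1/m$. The bound follows from $3/(7m)<1/(2m)$ and $|\mathcal F|=\binom dm$. $\square$

## 6 Discussion

The budgeted objective of [1] can be optimized efficiently against anchored linear predictors, with no model of the data and no increase in the budget. This includes predictors that trade coverage very unevenly between examples. For statistical query algorithms, the problem becomes hard once a competitor may ignore the labels on a small fraction of the examples.

The result establishes polynomial complexity, but the exponent is far too large for practical use. Two questions remain. First, with $\tau=\varepsilon=\beta/2$ and fixed $\rho$, our bounds place the exponent between $\Omega(1/\beta)$ and $2^{O(1/\beta^2)}$. Second, we do not know whether the length condition in Corollary 5.1 is necessary. It excludes competitors that, on rare examples, use intervals far longer than both the budget and the spread of the label.

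# Supplementary Material

## A Proof of Lemma 1

Rescale so that $\omega=1$. Write $\mathrm{dist}(t)=\mathrm{dist}(t,Z)$, and let $E_i=\{t:\mathrm{dist}(t)\le i\}$ for $i=1,2$. Throughout, $C$ is a sufficiently large absolute constant.

**Step 1: peaks.** For each real $g$ we construct a polynomial $e_g$, nonnegative on $\mathbb R$ and of degree at most $2\cdot3^{r+1}$, such that

$$
1-3^r(t-g)^2\le e_g(t)\le\Big(1+\frac{(t-g)^2}{400}\Big)^{-1}\qquad\text{for all }t\in E_2. \tag{11}
$$

Let $d_0=20$. Let $d_1\le d_2\le\cdots$ be those distances from $g$ to points of $Z$ that exceed $20$. With $s=|t-g|$, define

$$
e_g(t)=\prod_{i\ge0}\Big(1-\frac{s^2}{d_i^2}\Big)^{2\cdot3^i}.
$$

If $s\le20$, every base lies in $[0,1]$, so the product is at least $1-\sum_i2\cdot3^is^2/400\ge1-3^rs^2$. If $s>20$, the lower bound is trivial.

For the upper bound, let $t$ be within $2$ of $z\in Z$. Suppose first that $|z-g|\le20$. Then $s\le22$, so every base has magnitude at most $1$. Hence

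$$
e_g(t)\le(1-s^2/400)^2\le(1+s^2/400)^{-1},
$$

where we used $(1-b)^2(1+b)\le1$ for $0\le b\le1.21$.

Otherwise $|z-g|=d_j$ for some $j\ge1$. Then $|s-d_j|\le2$ and $s\le1.1d_j$. The $i$-th base has magnitude at most $1$ for $i>j$, at most $5/d_j$ for $i=j$, and at most $(d_j/5)^2$ for $i<j$. Since $2\cdot3^j-4\sum_{i<j}3^i=2$,

$$
e_g(t)\le(5/d_j)^2\le(1+s^2/400)^{-1}.
$$

This proves (11).

We use the peaks twice, in the following way. Given $E\in\{E_1,E_2\}$, an integer $n\ge1$ and $b\in(0,1/4]$, put $h=\sqrt{b/(n3^r)}$. Choose points $g_1,\dots,g_M\in E$, with $M\le5r/h$, such that every point of $E$ is within $h$ of one of them. Let $K_m=e_{g_m}^n$. By (11), every $t\in E$ satisfies

$$
0\le K_m(t)\le\Big(1+\frac{(t-g_m)^2}{400}\Big)^{-n},
\qquad
0\le\prod_m\big(1-K_m(t)\big)\le n3^rh^2=b. \tag{12}
$$

The last bound comes from the factor whose point $g_m$ is nearest to $t$.

**Step 2: rounding polynomials.** Take $E=E_2$, $b=\theta/2$ and $n=\lceil Cr/\theta^3\rceil$. The resulting $g_m$ are the points in the lemma. Define

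$$
a_m=K_m\prod_{i<m}(1-K_i).
$$

On $E_2$ these are nonnegative, and $\sum_m a_m=1-\prod_m(1-K_m)$ lies in $[1-\theta/2,1]$. The indices with $|g_m-t|>\theta$ contribute at most $M(1+\theta^2/400)^{-n}$ to this sum. That is at most $\theta/2$, because $M=O(r\sqrt{n3^r/\theta})$ and $C$ is large. Hence, for $t\in E_2$,

$$
a_m(t)\ge0,\qquad\sum_m a_m(t)\le1,\qquad\sum_{m:\,|g_m-t|\le\theta}a_m(t)\ge1-\theta. \tag{13}
$$

**Step 3: a separating polynomial.** Repeat the construction with $E=E_1$, $b=1/4$ and $n'=\lceil Cr^23^r\rceil$. This gives $M'$ points $g'_m$ and polynomials $K'_m$. Define

$$
S(t)=4\prod_m\big(1-K'_m(t)\big)^2+2\sum_mK'_m(t)\,(t-g'_m)^2 .
$$

On $E_1$, (12) and Bernoulli's inequality give $K'_m(t)(t-g'_m)^2\le400/n'$. Since $M'\le10r\sqrt{n'3^r}$, we get $0\le S\le\frac14+800M'/n'\le\frac12$ there.

Outside $E_2$, every $|t-g'_m|$ is at least $1$ and every $K'_m(t)$ is nonnegative. If $\sum_mK'_m(t)\ge1/2$, the second term of $S$ is at least $1$. Otherwise $\prod_m(1-K'_m(t))\ge1/2$, and the first term is at least $1$. Thus

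$$
0\le S\le\tfrac12\ \text{ on }E_1,\qquad S\ge1\ \text{ outside }E_2. \tag{14}
$$

**Step 4: polynomials that identify the gap.** Write $Z=\{z_1<\dots<z_\nu\}$, so that $O_j=(z_j,z_{j+1})$ with $z_0=-\infty$ and $z_{\nu+1}=\infty$. For $0\le j\le\nu$ let

$$
\chi_j(t)=\frac1{t-z_j}-\frac1{t-z_{j+1}},
$$

where a term with an infinite endpoint is zero. These functions sum to zero. For $t\in O_j$, the value $\chi_j(t)$ lies between $1/\mathrm{dist}(t)$ and $2/\mathrm{dist}(t)$, and all other $\chi_i(t)$ are negative. So $\sum_{i\ne j}|\chi_i(t)|=\chi_j(t)$, and

$$
\frac1{\mathrm{dist}(t)^2}\le\sum_i\chi_i(t)^2\le2\chi_j(t)^2\le\frac8{\mathrm{dist}(t)^2}. \tag{15}
$$

We must clear the denominators while keeping the result bounded on $E_1$. For $z\in Z$, list the other points as $z^{(1)},z^{(2)},\dots$ in order of increasing distance from $z$. Put $D_i=\max\{1,|z^{(i)}-z|\}$ and

$$
P_z(t)=(t-z)\prod_{i\ge1}\Big(\frac{t-z^{(i)}}{D_i}\Big)^{2^i}.
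$$

This polynomial has degree below $2^r$ and vanishes on $Z$. Hence every $P_z\chi_j$ is a polynomial.

Suppose that $\mathrm{dist}(t)\ge1$ and $z$ is the point of $Z$ nearest to $t$. Then $|t-z^{(i)}|\ge D_i/2$ for all $i$, so

$$
|P_z(t)|\ge2^{-2^r}\,\mathrm{dist}(t). \tag{16}
$$

Suppose instead that $\mathrm{dist}(t)\le1$. We claim that every $z\in Z$ satisfies

$$
|P_z(t)|\le3^{2^r}\,\mathrm{dist}(t). \tag{17}
$$

If $z$ is nearest to $t$, every base in the product has magnitude at most $2$, and (17) follows. Otherwise let $z^{(j)}$ be nearest, so that $|t-z|\le2D_j$. The $i$-th base has magnitude at most $3D_j$ for $i<j$, and at most $3$ for $i>j$. The $j$-th factor is at most $\mathrm{dist}(t)\,D_j^{-2^j}$. The total exponent of $D_j$ is $1+(2^j-2)-2^j=-1$, which proves (17).

Let $\xi_j=2^{2^r}(P_z\chi_j)_{z\in Z}$, and let $\xi$ be the concatenation of these vectors. By (15)–(17), and by continuity at the points of $Z$,

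$$
\|\xi_j\|^2\ge\tfrac12\|\xi\|^2\ \text{ on }O_j,
\qquad
\|\xi\|^2\ge1\ \text{ outside }E_1,
\qquad
\|\xi\|^2\le8r\cdot36^{2^r}\ \text{ on }E_1. \tag{18}
$$

**Step 5: assembly.** With $n''=\lceil C(2^r+\log(M/\theta))\rceil$, define

$$
\zeta_j=(M+1)\,S^{\,n''}\cdot(1,a)\otimes\xi_j .
$$

Then $\|\zeta_j\|^2=(M+1)^2S^{2n''}(1+\|a\|^2)\|\xi_j\|^2$, so property (a) follows from (18).

On $E_1$, the bounds (13), (14) and (18) give

$$
\|\zeta\|^2\le(M+1)^2\,4^{-n''}\cdot16r\cdot36^{2^r}\le\theta,
$$

which is (b).

Outside $E_2$, the bounds (14) and (18) and the Cauchy–Schwarz inequality give

$$
\|\zeta\|^2\ge(M+1)(1+\|a\|^2)\ge(1+\|a\|_1)^2. \tag{19}
$$

Property (c) follows from (13) on $E_2$ and from (19) elsewhere.

For (d), let $\Delta_*\in[-1,1]$ be the infimum in the statement. If $t\in E_2$, then by (13) the indices with $|g_m-t|\le\theta$ contribute at least $\Delta_*-\theta$ to $\sum_m a_m(t)\Delta(g_m)$, and the others contribute at least $-\theta$. If $t\notin E_2$, the sum is at least $-\|a(t)\|_1$, which by (19) is at least $\Delta_*-\|\zeta(t)\|^2$.

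Finally, there are $2^{O(r)}\theta^{-O(1)}$ polynomials. After cancelling the denominators in $P_z\chi_j$, each is given by a formula of that size built from sums and products. Its inputs are linear polynomials with coefficients $O(1+\max_{z\in Z}|z|)$, and constants of magnitude at most $2^{\mathrm{poly}(k)}$. The sum of the absolute values of the coefficients is subadditive and submultiplicative. This gives the stated bounds on degree, time and coefficients. $\square$

## B Proof of Lemma 2

Rescale so that $\Pi=1$, and let $T=\lceil16/\kappa^2\rceil$. For each vector $b$ with $\|b\|\le2T$, we first construct a forecaster $F_b$ such that

$$
\mathbb E_{p\sim F_b(x)}\langle b,\pi(x,p,y)\rangle\le1\qquad\text{for all }x\text{ and all }y\in\mathcal Y. \tag{20}
$$

Given $x$, let $p_1$ be uniform on $\mathcal Y$. Put $\nu=1/(8T^2)$ and $n=\lceil16T^2\ln|\mathcal Y|\rceil$. For $i=1,\dots,n$, set

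$$
h_i(y)=\langle b,\pi(x,p_i,y)\rangle,\qquad p_{i+1}(y)=p_i(y)\big(1+\nu h_i(y)\big).
$$

The function $h_i$ has mean zero under $p_i$, and $|\nu h_i|\le1/2$. So every $p_i$ is a distribution. Each step adds at most $P$ runs.

Since $p_{n+1}(y)\le1$ and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,

$$
\frac1n\sum_{i=1}^nh_i(y)\le\frac{\ln|\mathcal Y|}{\nu n}+4T^2\nu\le1 .
$$

Thus (20) holds when $F_b(x)$ is uniform on $p_1,\dots,p_n$.

Now let $b_0=0$. For $t=1,\dots,T$, let $m_t$ be the expectation of $\pi(x,p,\bar y)$ under the forecaster $F_{b_{t-1}}$. Compute an estimate $\hat m_t$ with $\|\hat m_t-m_t\|\le1/(2T)$, and put $b_t=b_{t-1}+\hat m_t$.

We have $\|\hat m_t\|\le2$, and hence $\|b_t\|\le2T$ throughout. By (20), $\langle b_{t-1},\hat m_t\rangle\le2$. Therefore $\|b_t\|^2\le\|b_{t-1}\|^2+8$, and $\|b_T\|\le\sqrt{8T}$.

Return the uniform mixture of $F_{b_0},\dots,F_{b_{T-1}}$. It satisfies

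$$
\|\mathbb E\pi\|=\Big\|\frac1T\sum_tm_t\Big\|\le\sqrt{\frac8T}+\frac1{2T}\le\kappa .
$$

Hoeffding's inequality, applied to each coordinate of each estimate, gives the stated sample size. $\square$
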